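# Almost-Linear-Space Travel-Time Oracles for Planar Networks with Bounded Slopes and Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar FIFO networks whose periodic arc delays have $K$ linear pieces in total, under the two usual assumptions of bounded travel-time slopes and bounded opposite trips. For fixed $\varepsilon,\eta>0$ and polynomially bounded delay ratios, we construct in polynomial time an oracle of size $O(K^{1+\eta})$ that $(1+\varepsilon)$-approximates the shortest travel time for every origin, destination and departure time, in polylogarithmic time per query.

*Key words and phrases.* Time-dependent shortest paths, FIFO property, distance oracles, planar graphs.

## 1. Introduction

A route-planning service answers many queries on one road network, and the answer to each depends on when the traveler leaves. One would like to preprocess the network once, into a structure not much larger than the network itself, and then answer queries without searching the graph. For planar networks with fixed arc costs, Thorup [15] and Klein [10] showed how to do this up to a factor of $1+\varepsilon$.

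Time dependence makes the task harder. A single travel-time function can have $n^{\Theta(\log n)}$ breakpoints [9]. Kontogiannis and Zaroliagis [12] therefore studied approximations of these functions, from one origin to all destinations, as the preprocessing step of an oracle. Storing such approximations is still expensive, because one breakpoint of one arc may reappear in the functions of almost all pairs. The resulting oracles [13, 11] have subquadratic space and polynomial, though sublinear, query time.

We show that on planar networks the two basic assumptions of [13] suffice for space almost linear in the input and polylogarithmic query time. The precise statement is Theorem 3.1.

**1.1. Notation.** Let $G=(V,A)$ be a strongly connected planar digraph with $n\ge2$ vertices and no loops or parallel arcs. Opposite arcs are allowed. Each arc $a$ has a continuous, piecewise linear delay $D[a]:\mathbb R\to\mathbb R_{>0}$ of period $T$. We assume the strict FIFO property: $Arr[a](t)=t+D[a](t)$ is strictly increasing.

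Let $K\ge n$ be the total number of linear pieces in one period. Let $D_{\min}$ and $D_{\max}$ be the extreme arc delays, and let $W=D_{\max}/D_{\min}$.

A *trip* is a path together with a departure time. We write $Arr[u,v](t)$ for the earliest arrival at $v$ when leaving $u$ at time $t$, and $D[u,v](t)=Arr[u,v](t)-t$. For given $u$ and $t$, these values are computed by the time-dependent version **TDD** of Dijkstra's algorithm [7]. We use $Arr[u,v](t)\le Arr[y,v](Arr[u,y](t))$ without comment.

Space is counted in words, each holding a real number or an index. Arithmetic, comparison, and rounding a time to a multiple of a given step have unit cost. Logarithms are binary.

## 2. Bounded Slopes and Snapshots

The following conditions are those of [13]; see also [11, Assumptions 2.1 and 2.2].

**Assumption 2.1.** *For all $u,v\in V$:*

1. *(Bounded slopes.) All slopes of $D[u,v]$ lie in $[-\Lambda_{\min},\Lambda_{\max}]$, where $\Lambda_{\min}<1$.*
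2. *(Bounded opposite trips.) $D[v,u](t)\le\zeta\, D[u,v](t)$ for all $t$.*

We are given an integer $\kappa\ge\max\{2,\ \zeta,\ 1+\Lambda_{\max},\ 1/(1-\Lambda_{\min})\}$. For $t\le t'$ we then have

$$(t'-t)/\kappa\ \le\ Arr[u,v](t')-Arr[u,v](t)\ \le\ \kappa\,(t'-t). \tag{1}$$

The *snapshot metric* $d_t$ is the shortest-path metric obtained by ignoring directions and giving each arc $a$ the length $D[a](t)$.

**Proposition 2.1.** *For all $u,v,t$ we have $d_t(u,v)/\kappa\le D[u,v](t)\le\kappa^2d_t(u,v)$.*

*Proof.* By (1), $D[u,v](t)\le\kappa D[u,u'](t)+D[u',v](t)$ for every $u'$. If an arc $a$ joins $u$ and $u'$ in either direction, then $D[u,u'](t)\le\kappa D[a](t)$. The upper bound follows by induction along a shortest path of $d_t$.

Now let $a=uu'$ be the first arc of an optimal trip. By (1),

$$Arr[u,v](t)=Arr[u',v](t+D[a](t))\ge Arr[u',v](t)+D[a](t)/\kappa .$$

The lower bound follows by induction over the vertices $u$ in increasing order of $D[u,v](t)$. □

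We use snapshots only to describe the rough geometry of trips.

## 3. Succinct Representation of All Travel-Time Functions

**Definition 3.1.** Travel-Time Oracle (TTO)

| | |
|---|---|
| INPUT: | The network $G$, its arc delays, and $\varepsilon\in(0,1]$. |
| GOAL: | A data structure that, given any $u,v\in V$ and $t\in\mathbb R$, returns a value between $D[u,v](t)$ and $(1+\varepsilon)D[u,v](t)$. |

This is the multiple-origins problem of [12] with every vertex as an origin, and with the output represented implicitly. Put $\lambda=\kappa\log(2KW)/\varepsilon$.

**Theorem 3.1.** *Let $G$ be a planar network as in Section 1.1 that satisfies Assumption 2.1. For every $\eta\in[1/\log K,\,1]$, TTO has a deterministic solution with*

$$\text{space }\ K^{1+\eta}\lambda^{O(1/\eta)},\qquad \text{query time }\ \lambda^{O(1/\eta)},\qquad \text{preprocessing time }\ nK^{1+\eta}\lambda^{O(1/\eta)}.$$

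*In particular, if $\lambda=K^{o(1)}$, the choice $\eta=\sqrt{\log\lambda/\log K}$ gives space $K^{1+o(1)}$ and query time $K^{o(1)}$.*

For $\varepsilon<1$ and arbitrary $K$, the exponent of the space is optimal. Two opposite arcs with a common delay, which takes the value 1 or 2 at each even integer and is linear in between, already encode $\Omega(K)$ bits that the oracle reveals.

From now on, $O^*(\cdot)$ hides a factor $\lambda^{O(1/\eta)}$.

**3.1. Earlier Oracles.** The oracles of [13] use $O(n^{2-c}(K^*+1))$ space and $O(n^{c'})$ query time, for constants $c,c'\in(0,1)$. Here $K^*$ counts the breakpoints at which an arc's slope increases. Kontogiannis, Wagner and Zaroliagis [11] remove the factor $K^*$ under further assumptions on the growth of balls. We know of no earlier time-dependent oracle for planar networks with almost-linear space and polylogarithmic query time.

Those oracles apply to all sparse networks and can have subquadratic preprocessing time. Ours needs planarity, and its preprocessing is not subquadratic. It reports travel times only, not routes.

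**3.2. Overview of the Technique.** The static methods do not transfer directly. The oracles of [15, 10] place portals on a short separator path, but such a path need not remain short for the duration of a trip. The exact oracles of [5, 2] locate the destination in a Voronoi diagram, using shortest-path trees that many diagrams share. In our setting a site's tree changes with its start time.

The main new step, in Section 5, is approximate point location in time-dependent Voronoi diagrams. By (1), a path of the diagram remains a barrier for late travelers when it is thickened, and a traveler who enters the thickening much earlier must win the race along the path. The thickened paths can be assembled from clusters that all diagrams share.

Section 6 combines point location with separators to handle one time window. The space depends mainly on the number of arcs that change during that window. Section 7 combines all windows, using labels for the unchanging arcs from Section 4.

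**3.3. Windows and Frames.** Fix a scale $r>0$ and a large integer $k=\lambda^{O(1)}$, chosen in Section 7. Put

$$\delta=r/k,\qquad C=4\kappa^3,\qquad \sigma=2\kappa^2\delta,\qquad \rho=5\kappa\delta\,(2\log(4n)+3).$$

The choice of $k$ will ensure $\sigma,\rho\le r$. A *window* is an interval $J=[t_0,t_0+r]$, and its *extension* is $J^+=[t_0,t_0+Cr]$.

A *frame* consists of a set $F\subseteq A$ of *volatile* arcs and positive weights $w$ on the other arcs, which are called *steady*. It is *valid* for $J$ if

$$w(a)\le D[a](t)\le(1+1/k)\,w(a)\qquad\text{for all steady } a\text{ and all } t\in J^+ .$$

Let $V(F)$ be the set of endpoints of volatile arcs. If an undirected steady path of weight at most $\delta$ joins $y$ and $z$, then Proposition 2.1 gives

$$d_t(y,z)\le2\delta\quad\text{and}\quad D[y,z](t),\ D[z,y](t)\le\sigma\qquad\text{for all } t\in J^+. \tag{2}$$

An *estimator with error $e$* for a set $X\subseteq V$ in $J$ takes $u,v\in X$ and $t\in J$. It always returns at least $Arr[u,v](t)$, possibly $\infty$. It returns at most $Arr[u,v](t)+e$ whenever this number is at most $t_0+r$.

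In all estimators below, an estimated arrival time exceeding $t_0+r$ is replaced by $\infty$. A call with departure time $\infty$ returns $\infty$.

## 4. How to Handle Trips on Steady Arcs

This section adapts the portal construction of [15, 10]. We use the following result of Lipton and Tarjan [14, proof of Lemma 2]. Given a vertex-weighted planar graph and a rooted spanning tree, one can find in linear time two root paths whose removal leaves components with at most $2/3$ of the weight each.

**Proposition 4.1.** *For every frame there are a rooted tree $\mathcal T$ with $O(\log n)$ levels and a partition of $V$ into blocks. Each block has a representative vertex, a node of $\mathcal T$ and an integer layer, which its vertices inherit. Define the label $L(y)$ as the set of representatives whose node is an ancestor of that of $y$ (or equal to it) and whose layer differs from that of $y$ by at most 1. Then:*

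1. *Any two vertices of a block are joined by an undirected steady path of weight at most $\delta$.*
2. *At most $2k$ blocks have the same node and layer.*
3. *Every steady path of weight at most $r$, and every volatile arc, has a vertex whose representative lies in the labels of both of its ends.*

*Proof.* Ignore directions, and give steady arcs length $w$ and volatile arcs length $r$. Fix a shortest-path tree, and let the depth of a vertex be its distance from the root.

Each node of $\mathcal T$ has a connected vertex set $U$, starting with $V$. Apply the separator result in the whole graph, with unit weights on $U$, to obtain paths $P_1,P_2$. The node *owns* $U\cap(P_1\cup P_2)$. Its children are the components of what remains of $U$.

Partition the owned vertices of $P_1$, and separately those of $P_2\setminus P_1$, by the value of $\lfloor\mathrm{depth}/\delta\rfloor$. These are the blocks, and the layer is $\lfloor \mathrm{depth}/r\rfloor$. A tree path of length less than $\delta$ is steady, which gives (1). Item (2) is immediate.

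For (3), take the deepest node whose set contains the path. It owns a vertex of the path, and it is an ancestor of the owners of both ends. The depth of that vertex is within $r$ of the depths of both ends. □

Let $h$ be $6k$ times the number of levels of $\mathcal T$, so that $|L(y)|\le h$. Write $\hat y$ for the representative of $y$. Then $\hat y\in L(y)=L(\hat y)$. The *hubs* of the frame are

$$X(F)=\bigcup_{y\in V(F)}L(y),\qquad\text{so that}\qquad |X(F)|\le2h|F| .$$

For $x\in L(y)$, let $\omega$ be the least weight of a directed steady path from $y$ to the block of $x$. Put $out(y,x)=\sigma+(1+1/k)\omega$ if $\omega\le r$, and $out(y,x)=\infty$ otherwise. Define $in(x,y)$ in the same way from paths that lead from the block to $y$. Finally, let

$$\mathbf{DIRECT}(u,v,t)=t+\min_{x\in L(u)\cap L(v)}\bigl(out(u,x)+in(x,v)\bigr).$$

**Proposition 4.2.** *Let the frame be valid for $J$, and let $t\in J$ and $x\in L(y)$.*

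1. *$D[y,x](t)\le out(y,x)$ and $D[x,y](t)\le in(x,y)$.*
2. *If a steady trip within $J$ leads from $y$ to the block of $x$ and has duration $\theta$, then $out(y,x)\le\theta+2\sigma$. The same holds for $in(x,y)$ in the other direction.*
3. *$\mathbf{DIRECT}(u,v,t)\ge Arr[u,v](t)$. If an optimal trip is steady and $Arr[u,v](t)+4\sigma\le t_0+r$, then $\mathbf{DIRECT}(u,v,t)\le Arr[u,v](t)+4\sigma$.*

*Proof.* For (1), follow the steady path and cross the block using (2) of Section 3.3. All of this happens within $[t_0,t_0+4r]\subseteq J^+$. For (2), note that $\omega\le\theta\le r$ and $\omega/k\le\delta\le\sigma$. Item (3) follows from the first two and Proposition 4.1(3). □

## 5. How to Select the Best Site

Fix a window $J$, a frame valid for it, and a set $X\subseteq V$.

A *site set* is a set $S\subseteq V$ together with an *origin* $(x,\tau_x)$, where $\tau_x\in J$. Each $s\in S$ has the start time $\tau_s=Arr[x,s](\tau_x)$, and we require $\tau_s\le t_0+r$. Subsets inherit the origin. Let

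$$f_S(v)=\min_{s\in S}Arr[s,v](\tau_s).$$

**Proposition 5.1.** *A list of site sets of total size $N$ can be stored in space $O^*(|X|+|F|+Nn^\eta)$ so as to support the following operation in time $O^*(1)$. Given a set $S$ of the list and $v\in X$, it returns $S^*\subseteq S$ with $|S^*|\le9$. Moreover,*

$$f_{S^*}(v)\le f_S(v)+e_1\qquad\text{whenever}\qquad f_S(v)+e_1\le t_0+r,$$

*where $e_1=O(\kappa^5\delta\log^2n)$.*

The rest of this section proves the proposition. Each site set receives a decision tree based on sampling and conflict lists, following Clarkson's method for Euclidean nearest neighbors [4].

**5.1. Slices.** Let $R$ be a nonempty subset of a site set with origin $(x,\tau_x)$. Since $Arr[x,y](t_0)\le f_R(y)$, Proposition 2.1 gives

$$d_{t_0}(x,y)\le\kappa\,(f_R(y)-t_0). \tag{3}$$

In particular, every site is within $\kappa r$ of $x$. If $d_{t_0}(x,y)\le2\kappa r$, then every site $s$ has $d_{t_0}(s,y)\le3\kappa r$. Proposition 2.1 and (1) then give $Arr[s,y](\tau_s)\le t_0+3\kappa^3r+\kappa r$. Hence

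$$d_{t_0}(x,y)\le2\kappa r\quad\Longrightarrow\quad f_R(y)\le t_0+Cr. \tag{4}$$

Fix a shortest-path tree $\Psi_0$ of $d_{t_0}$. In this section, depth means distance from its root. Let $M=\kappa Cr$. *Slice* $i$ consists of the vertices with depth in $[(i-1)M,(i+2)M)$, so each vertex lies in three slices. Assign a site set to slice $\lfloor\mathrm{depth}(x)/M\rfloor$. That slice contains all vertices within distance $M$ of $x$.

We treat each slice separately, ignoring those with fewer than ten vertices, whose site sets need no processing. Take the undirected graph induced on the slice. Add an *apex*, adjacent to every vertex that has no $\Psi_0$-parent in the slice, and regard the apex as the parent of these vertices. The result is planar: the apex is either pendant at the root or obtained by contracting the connected set of shallower vertices.

Add edges to obtain a plane triangulation $H$. Choose for each vertex $y$ an incident face $\varphi(y)$.

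We add edge sets modulo 2. For a set $\Delta$ of faces, $\partial\Delta$ is the set of edges with exactly one incident face in $\Delta$. Every edge set with all degrees even has this form. We use the following observation.

(★) *If a path of $H$ avoids the endpoints of all edges of $\partial\Delta$, then the faces $\varphi(y)$ of its vertices lie all in $\Delta$ or all outside $\Delta$.*

Indeed, the faces around each such vertex are on one side, and adjacent vertices share a face.

**5.2. The Decision Tree.** A node of the tree is a site set $S$. It is a leaf if $|S|\le9$. Otherwise let $p=\lceil|S|/b\rceil$, for a parameter $b$ fixed in Section 5.5.

For each vertex $y$, sort the sites by $Arr[s,y](\tau_s)$. The greedy hitting-set algorithm finds $R\subseteq S$, of size $O((|S|/p)\log n)$, that contains one of the first $p$ sites of every $y$. Call $s\in S$ a *rival* of $y$ if $Arr[s,y](\tau_s)<f_R(y)$. Every vertex has fewer than $p$ rivals.

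Let $\Omega=\{y:f_R(y)\le t_0+Cr\}$. By (3), $\Omega$ lies in the slice. Define a spanning forest $\Phi$ of $H$ as follows.

- The roots are the apex and the sites of $R$. Note that $f_R(s)=\tau_s$ for $s\in R$.
- Every other vertex of $\Omega$ takes its parent from a run of **TDD** started at all sites of $R$, at their start times.
- Every remaining vertex takes its $\Psi_0$-parent.

Let $P_y$ be the path of $\Phi$ from the root to $y$. If the root is a site, $P_y$ begins with an *inner part* in $\Omega$. This is a trip that visits each of its vertices $z$ at time $f_R(z)$, and its last vertex is the *tip*. The remaining non-apex vertices of $P_y$ form the *outer part*, which descends $\Psi_0$ outside $\Omega$.

**Proposition 5.2.** *The faces of $H$ can be partitioned into $O((|S|/p)\log n)$ regions with the following properties. For each region $\Delta$, at most $3p$ sites $s\in S$ have $\varphi(s)\in\Delta$, and there is a set $E_\Delta$ of at most three edges with*

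$$\partial\Delta=\sum_{yy'\in E_\Delta}\bigl(yy'+P_y+P_{y'}\bigr). \tag{5}$$

*Proof.* Extend $\Phi$ to a spanning tree by $|R|$ *link* edges. The duals of the remaining edges form a tree on the faces, of maximum degree three. Root this tree. Give a face weight 1 for each site mapped to it, and weight $p$ for each link edge on it. The total weight is $|S|+2p|R|$.

Working upwards, mark a face when its weight, together with that of the unmarked components hanging from it, is at least $p$. This marks at most $|S|/p+2|R|$ faces. Then mark all lowest common ancestors of marked faces, which at most doubles their number. The regions are the single marked faces and the unmarked components.

Let $E_\Delta$ be the set of edges of $\partial\Delta$ not in $\Phi$. A single face has three edges and at most three sites. An unmarked component has weight less than $p$, so it has fewer than $p$ sites and no link edge. It has at most one marked neighbor above and one below, so $|E_\Delta|\le2$.

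The sum of the two sides of (5) is a set of edges of $\Phi$ in which only roots can have odd degree. Each tree of $\Phi$ has one root, so this set is empty. □

The at most six paths in (5) are the *fences* of $\Delta$. For each region, $S$ has a child $S_\Delta$ consisting of:

- the sites with $\varphi(s)\in\Delta$;
- for each fence with an inner part, its root and the rivals of its tip.

Thus $|S_\Delta|\le9p$.

Cut each inner part into maximal subpaths on which $f_R$ stays in one interval $[\tau,\tau+\delta)$, with $\tau\in t_0+\delta\mathbb Z$. These are *pieces* with *stamp* $\tau$. Cut each outer part into pieces according to $\lfloor\mathrm{depth}/\delta\rfloor$, and give them stamp $t_0$.

Every non-apex vertex of a fence lies in a piece. A fence consists of $O(\kappa Ck)$ pieces and as many further edges. A piece with stamp $\tau$ has two properties.

**(P1)** Its $d_\tau$-diameter is at most $\kappa\delta$. For an outer piece this is clear. If $y$ precedes $y'$ on an inner piece, then $Arr[y,y'](\tau)\le f_R(y')<\tau+\delta$, and Proposition 2.1 applies.

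**(P2)** Each of its vertices is joined, by a steady subpath of weight at most $\delta$, to its first vertex or to a vertex of $V(F)$. This holds because the frame is valid throughout $J^+$.

**5.3. Side Tests.** We cannot afford to store the pieces explicitly. Once all decision trees of the slice have been built, we construct one structure that serves them all.

*Cells.* Let $Z$ consist of the vertices of $X\cup V(F)$ in the slice and the first vertices of all pieces. Grow a shortest-path forest from $Z$, along undirected steady arcs inside the slice, up to weight $\delta$. Its $|Z|$ trees are the *cells*. By (P2) they cover all pieces. By (2) each has $d_\tau$-diameter at most $4\delta$, for every stamp $\tau$.

Extend the cells to a spanning tree $\Psi$ of $H$. Contract the cells in $\Psi$, and repeatedly delete leaves that are not cells, obtaining a tree $\Psi'$. Give a cell $c$ the weight $\mu(c)=1+\deg_{\Psi'}(c)$. Since $\Psi'$ has at most $|Z|$ leaves, the total weight is at most $4|Z|$.

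*Clusters.* The *footprint* of a piece is the union of the cells that it meets. It is connected, and by (P1) its $d_\tau$-diameter is at most $5\kappa\delta$. For each stamp $\tau$ separately, we apply the coarsening procedure of Awerbuch and Peleg [1] to the pieces with that stamp:

1. Let $Y$ be the footprint of an unassigned piece.
2. Let $Y'$ be the union of all footprints of unassigned pieces that meet $Y$.
3. If $\mu(Y')>2\mu(Y)$, set $Y=Y'$ and return to step 2.
4. Otherwise declare $Y'$ a *cluster*, assign to it the pieces used in step 2, and start again.

The final sets $Y$ are pairwise disjoint, so the clusters of one stamp have total weight at most $8|Z|$. The weight doubles at most $\log(4n)$ times. Hence each piece $\pi$ lies in a connected cluster $B(\pi)$ of $d_\tau$-diameter at most $\rho$.

*Crossing parities.* The duals of the edges outside $\Psi$ form a tree on the faces. Root it at a face $\varphi_0$. Let $\chi_e(v)=1$ if the path from $\varphi_0$ to $\varphi(v)$ in this tree crosses $e$, and $\chi_e(v)=0$ otherwise. Extend $\chi$ to edge sets by addition modulo 2. Then

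$$\chi_{\partial\Delta}(v)=1\iff\text{exactly one of }\varphi_0,\varphi(v)\text{ lies in }\Delta. \tag{6}$$

Edges of cells have $\chi_e=0$. For any edge $e$, the condition $\chi_e(v)=1$ says that the preorder number of $\varphi(v)$ lies in an interval determined by $e$.

For each cluster $B$, fix a spanning tree $\Psi_B$ of $H[B]$ that contains its cells.

**Proposition 5.3.** *With $O(\mu(B)\log n)$ words per cluster $B$ and $O(1)$ words per vertex of $Z$, the following take time $O(\log^2n)$ for $v\in Z$:*

1. *deciding whether $v\in B$ and, if not, naming the component of $H-B$ that contains $v$;*
2. *computing $\chi_P(v)$ for a path $P$ of $\Psi_B$, given the cells of its ends.*

*Proof.* Root $\Psi'$ and number its cells in preorder. A cell $c$ splits the numbers into $O(\mu(c))$ intervals, each of which is $c$ itself or lies in one branch of $\Psi'$ at $c$. Overlay these partitions for all cells of $B$. Two cells outside $B$ in the same resulting interval are joined in $\Psi'$ by a path that avoids $B$. One answer per interval therefore suffices for (1).

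For (2), only the edges of $\Psi_B$ between cells matter, and there are fewer than $\mu(B)$ of them. Contract the cells and root the tree. An edge lies on the root path of a cell exactly when that cell's preorder number lies in an interval. Together with the interval for $\chi_e$, this associates a rectangle with each edge. The parity along a root path is the parity of the number of rectangles containing a point, which a range tree computes within the stated bounds [6]. Any path is the sum of two root paths. □

Let $\pi$ be a piece with $B=B(\pi)$, and let $\pi'$ be the path of $\Psi_B$ with the same ends. The edge set $\pi+\pi'$ has even degrees and lies within $B$. By (★) and (6), the *correction* $\chi_\pi+\chi_{\pi'}$ is constant on each component of $H-B$.

For each piece of each of its fences, the node $S$ stores:

- the cluster and the cells of the two ends;
- a table of the corrections on those components of $H-B$ that contain a site of $S$.

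It also stores the intervals of the other edges in (5), and the region that contains $\varphi_0$.

**5.4. The Selection Algorithm and Its Correctness.** If $v$ is not in the slice, return the empty set. In this case $f_S(v)>t_0+r$ by (3). Otherwise descend the decision tree and return the leaf reached. At an internal node $S$, proceed as follows.

1. Suppose that some region $\Delta$ has a piece $\pi$ on one of its fences such that $v\in B(\pi)$, or such that the component of $v$ in $H-B(\pi)$ contains no site of $S$. Then move to $S_\Delta$.
2. Otherwise all required corrections are in the tables. Compute $\chi_\pi(v)$ for every piece. Use (5) and (6) to find the region $\Delta$ containing $\varphi(v)$, and move to $S_\Delta$.

**Proposition 5.4.** *If $f_S(v)\le t_0+r$, the chosen child satisfies $f_{S_\Delta}(v)\le f_S(v)+3\kappa^4\rho$.*

*Proof.* Let $Q$ be a trip from a site $s\in S$, leaving at $\tau_s$, that reaches $v$ at time $f_S(v)$. By (3), all its vertices are within $\kappa r$ of $x$ in $d_{t_0}$. In particular, $Q$ is a path of $H$.

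If rule 1 applies, then $Q$ meets $B(\pi)$. If rule 2 applies and $\varphi(s)\in\Delta$, then $s\in S_\Delta$ and we are done. If rule 2 applies and $\varphi(s)\notin\Delta$, then $Q$ meets a fence of $\Delta$, by (★) and (5).

We may therefore assume that $Q$ visits, at some time $\theta$, a vertex $z\in B(\pi)$, where $\pi$ is a piece of a fence of $\Delta$. Let $\tau$ be the stamp of $\pi$, and take any $y\in\pi$. Then $d_\tau(y,z)\le\rho$.

If $\pi$ were outer, we would have $\tau=t_0$ and $d_{t_0}(x,y)\le\kappa r+\rho\le2\kappa r$. By (4) this gives $y\in\Omega$, a contradiction. So $\pi$ is inner, and $\tau\le f_R(y)<\tau+\delta$. By Proposition 2.1, both $D[y,z](\tau)$ and $D[z,y](\tau)$ are at most $\kappa^2\rho$.

CASE A: $\theta<\tau-\kappa^3\rho$. The lower bound in (1) gives

$$Arr[z,y](\theta)\le Arr[z,y](\tau)-(\tau-\theta)/\kappa<\tau\le f_R(y).$$

So $s$ reaches $y$ strictly before the fence does. Following the fence from there, it reaches the tip strictly earlier too, by strict FIFO. Hence $s$ is a rival of the tip, and $s\in S_\Delta$.

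CASE B: $\theta\ge\tau-\kappa^3\rho$. The root of the fence belongs to $S_\Delta$. It reaches $z$ by time

$$Arr[y,z](\tau+\delta)\le\tau+\kappa^2\rho+\kappa\delta\le\theta+3\kappa^3\rho .$$

By (1), it reaches $v$ by time $f_S(v)+3\kappa^4\rho$. □

**5.5. Time and Space Complexity.** By Proposition 5.2, the children of $S$ have total size at most $g|S|$, where $2\le g=O(\log n)$ is independent of $b$. Set $b=18g^{\lceil1/\eta\rceil}=O^*(1)$.

If $|S|\le b$, then $p=1$ and all children are leaves. Otherwise each child has size at most $18|S|/b\le|S|/g^{1/\eta}$. The depth is therefore at most $\eta\log_gn+O(1)=O(\log n)$. The sets in the decision tree of $S$ have total size $O^*(n^\eta|S|)$.

A node has $O^*(1)$ pieces. It therefore uses $O^*(|S|)$ words and takes $O^*(1)$ time during a query. There are at most $Ck+1$ stamps, so the shared structure of a slice has size $O^*(|Z|)$. Over all slices, $\sum|Z|=O^*(|X|+|F|+Nn^\eta)$.

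Applying Proposition 5.4 at each level gives $e_1=O(\kappa^4\rho\log n)=O(\kappa^5\delta\log^2n)$. This proves Proposition 5.1. □

## 6. Approximating Travel Times in One Window

Fix a window and a valid frame, and let $X=X(F)$. Form a graph $\Gamma$ on $X$ by joining two hubs when one belongs to the label of the other.

**Proposition 6.1.**

1. *Suppose a trip within $J$ joins two hubs and uses a volatile arc. Then $\Gamma$ has a walk between these hubs such that the trip visits the block of every hub on the walk.*
2. *$\Gamma$ has a rooted tree decomposition of depth $O(\log n)$, with at most seven children per node, whose bags satisfy $\sum|\mathrm{bag}|^2=O(h^2|X|\log n)$.*

*Proof.* For (1), split the trip into volatile arcs and maximal steady parts. Each part has weight at most $r$ if it is steady. Its ends $y,y'$ satisfy $\hat y,\hat y'\in X$, and at least one of them lies in $V(F)$. By Proposition 4.1(3), the part visits the block of some $x\in L(y)\cap L(y')\subseteq X$. Concatenate the walks $\hat y,x,\hat y'$, omitting repetitions.

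For (2), we first show that every $m$-vertex subgraph has a tree decomposition with bags of size at most $2\sqrt{mh}+h$. This is the layering argument of [8]. Let $q=\lceil\sqrt{m/h}\,\rceil$, and set aside the least populated residue class of layers modulo $q$. It has at most $\sqrt{mh}$ vertices. The rest splits into mutually nonadjacent groups of fewer than $q$ consecutive layers. Each group has a decomposition on $\mathcal T$, in which the bag of a node holds the group's vertices at ancestors of that node. These bags have size at most $qh$. Add the vertices set aside to every bag.

Now recurse on nonempty sets $U\subseteq X$, starting with $X$. Let $\partial U$ be the set of neighbors of $U$ outside $U$. For any vertex weights, a tree decomposition has a bag whose removal leaves components with at most half the weight each. Taking two such bags gives $\Pi\subseteq U\cup\partial U$ such that

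$$|\Pi|^2=O\bigl(h|U|+h|\partial U|+h^2\bigr)$$

and each component of $\Gamma[U\cup\partial U]-\Pi$ has at most half of $U$ and at most half of $\partial U$.

Start with one group per component. Merge two groups as long as both have at most a quarter of $U$ and at most a quarter of $\partial U$. At most seven groups remain, each with at most half of either set.

The bag of $U$ is $\partial U\cup\Pi$. Its children are the nonempty intersections $U_i$ of $U$ with the groups. Since $\partial U_i$ is contained in the bag of $U$, this gives a tree decomposition. Its depth is $O(\log n)$.

Let group $i$ contain $a_i$ vertices of $\partial U$. Then $\sum a_i^2\le|\partial U|^2/2$ and $|\partial U_i|\le a_i+|\Pi|$. Using $(a+c)^2\le\frac32a^2+3c^2$, we obtain

$$\sum_i|\partial U_i|^2\ \le\ \tfrac34|\partial U|^2+21|\Pi|^2\ \le\ \tfrac78|\partial U|^2+O(h^2|U|).$$

The sets $U$ on one level are disjoint. By induction, $\sum|\partial U|^2=O(h^2|X|)$ on every level. The same bound follows for the bags. □

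**Proposition 6.2.** *There is an estimator for $X(F)$ in $J$ with size $O^*(n^{4\eta}|F|)$, query time $O^*(1)$ and error $O(\kappa^5\delta\log^2n/\eta)$.*

*Proof.* As in [2], the query moves between separators, using point location to choose the next vertex.

*The data structure.* Let $j=\lceil\eta\log n\rceil$, and call the times in $J\cap(t_0+\delta\mathbb Z)$ *grid times*. For all nodes $\alpha,\beta$ of the decomposition at distance at most $j$, all $x\in\mathrm{bag}(\alpha)$ and all grid times $\tau$, store the site set

$$S(x,\tau,\beta)=\{s\in\mathrm{bag}(\beta):Arr[x,s](\tau)\le t_0+r\},$$

with origin $(x,\tau)$ and with its start times. At most $8^{j+1}$ nodes lie within distance $j$ of a given node. The total size of these sets is therefore at most

$$(k+1)\,8^{j+1}\sum|\mathrm{bag}|^2=O^*(n^{3\eta}|X|).$$

Apply Proposition 5.1 to this list. Also store the labels of all hubs with their $in$ and $out$ values, and for each hub a *home* node whose bag contains it. The total size is as claimed.

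*The query.* For $x\in\mathrm{bag}(\alpha)$, the procedure $\mathbf{JUMP}(\alpha,x,v,t)$ first rounds $t$ up to a grid time $\tau$.

- If $\alpha$ is the home of $v$, it returns the stored value $Arr[x,v](\tau)$, or $\infty$ if there is none.
- Otherwise it lets $\beta$ be the node $j$ steps from $\alpha$ towards the home of $v$, or that home if it is closer. It selects $S^*$ from $S=S(x,\tau,\beta)$ for $v$. It returns the minimum of $\mathbf{DIRECT}(x,v,\tau)$ and the values $\mathbf{JUMP}(\beta,s,v,\tau_s)$ for $s\in S^*$.

A query starts at the home of its origin. The recursion has depth $O(1/\eta)$ and branching at most nine, so it takes $O^*(1)$ time.

*Correctness.* Every returned value is at least $Arr[x,v](t)$, by FIFO. Let $e_2=e_1+5\kappa\sigma$. We show by induction that a call with $i$ jumps remaining has error at most $(i+1)e_2$.

Put $t^*=Arr[x,v](t)$, and assume $t^*+(i+1)e_2\le t_0+r$. Rounding $t$ costs at most $\kappa\delta\le\sigma$, which settles the case $i=0$. If an optimal trip from $(x,\tau)$ to $v$ is steady, **DIRECT** returns at most $t^*+5\sigma$.

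Otherwise, Proposition 6.1(1) gives a walk from $x$ to $v$ in $\Gamma$. This walk meets $\mathrm{bag}(\beta)$, because $\beta$ lies between $\alpha$ and the home of $v$. So the trip visits, at some time $\theta$, a vertex $z$ in the block of some $s\in\mathrm{bag}(\beta)$.

By (2), $\tau_s\le\theta+\sigma\le t_0+r$, so $s\in S$. From $s$ one can return to $z$ by time $\theta+2\sigma$. Hence (1) gives $f_S(v)\le t^*+\sigma+2\kappa\sigma$. Proposition 5.1 then gives $f_{S^*}(v)\le t^*+e_2$. Apply the induction hypothesis to the best site of $S^*$. □

## 7. Approximating Travel Times over the Whole Period

**7.1. A Hierarchy of Frames.** We use the scheme familiar from offline dynamic algorithms [3]: divide time recursively, and in each interval retain only the vertices needed for that interval's changes.

Fix a scale $r$, and consider the windows with $t_0\in[0,T)\cap\frac r4\mathbb Z$. Call the numbers $D_{\min}(1+1/k)^i$, for integers $i\ge0$, *thresholds*. An *event* of an arc is a time, modulo $T$, at which a nonconstant closed linear piece of its delay takes a threshold value. All arcs together have $E=O(Kk\log(2W))$ events.

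A window is *busy* if its extension contains an event. Each event makes at most $4C+2$ windows busy.

Build an ordered tree whose leaves are the single busy windows and the maximal runs of other windows. There are $O(CE+1)$ leaves. We can therefore give the tree height $\lceil1/\eta\rceil$ and $O^*(K^\eta)$ children per node.

The *span* of a node $I$ is the union of the extensions of its windows, and is an interval. Let $F_I$ be the set of arcs with an event in the span. Give every other arc, as its weight, the largest threshold not exceeding its delay at the start of the span. Such an arc crosses no threshold during the span, so this frame is valid for all windows of $I$. On each level of the tree,

$$\sum_I|F_I|\le(4C+2)E=O^*(K). \tag{7}$$

Let $X_I=X(F_I)$. Let $Y_I$ be the set of hubs of the parent of $I$, with $Y_I=V$ at the root. Node $I$ stores $X_I$ and, for its own frame, the labels of the vertices of $Y_I$ with their $in$ and $out$ values. A busy leaf also stores the estimator of Proposition 6.2. Every other leaf has $X_I=\emptyset$.

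For a window $J$ of $I$, define an estimator $\mathbf{EST}_I$ for $Y_I$ as follows. On input $(u,v,t)$ it returns the minimum of $\mathbf{DIRECT}(u,v,t)$ and

$$\min_{x\in L(u)\cap X_I,\ \ x'\in L(v)\cap X_I}\ \Bigl\{\mathbf{EST}'\bigl(x,x',t+out(u,x)\bigr)+in(x',v)\Bigr\}.$$

Here $\mathbf{EST}'$ is an estimator for $X_I$. At an internal node it is that of the child containing $J$. At a busy leaf it is that of Proposition 6.2.

**7.2. Correctness.**

**Proposition 7.1.** *If $\mathbf{EST}'$ has error $e$, then $\mathbf{EST}_I$ has error $e+5\kappa\sigma$.*

*Proof.* By Proposition 4.2, every candidate is at least $t^*=Arr[u,v](t)$. Assume $t^*+e+5\kappa\sigma\le t_0+r$. If an optimal trip is steady, **DIRECT** suffices.

Otherwise apply Proposition 4.1(3) to the first and last steady parts of the trip, which may be single vertices. The first part visits, at some time $\theta$, a vertex $z$ in the block of some $x\in L(u)\cap X_I$. The last part visits, at some time $\theta'\ge\theta$, a vertex $z'$ in the block of some $x'\in L(v)\cap X_I$. Proposition 4.2 gives

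$$t+out(u,x)\le\theta+2\sigma,\qquad in(x',v)\le t^*-\theta'+2\sigma .$$

Leave $x$ at time $t+out(u,x)$. By (2) and (1), one reaches $z$ by $\theta+3\sigma$, then $z'$ by $\theta'+3\kappa\sigma$, and then $x'$ by $\theta'+4\kappa\sigma$. So $\mathbf{EST}'$ returns at most $\theta'+4\kappa\sigma+e$. The candidate for $(x,x')$ is thus at most $t^*+e+5\kappa\sigma$. □

The root therefore gives, in every window, an estimator for all of $V$ with error $O(\kappa^5\delta\log^2n/\eta)$. Choose

$$k=\bigl\lceil c\,\kappa^5\log^2(2n)/(\eta\varepsilon)\bigr\rceil$$

for a sufficiently large absolute constant $c$. Then this error is at most $\varepsilon r/8$, and $\sigma,\rho\le r$. Since $1/\eta\le\log K$, we also have $k=\lambda^{O(1)}$.

Build the hierarchy for every power of two $r$ in $[4D_{\min},\,8nD_{\max}]$. Given a query $(u,v,t)$ with $u\ne v$, reduce $t$ modulo $T$. At each scale, query the root in the window with $t_0\le t<t_0+r/4$. Return the least estimate minus $t$. For $u=v$, return zero.

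No estimate is too small. One of the scales satisfies $r/8<D[u,v](t)\le r/4$. At that scale,

$$Arr[u,v](t)+\varepsilon r/8\le t_0+r,$$

so the error is at most $\varepsilon r/8<\varepsilon D[u,v](t)$.

**7.3. Time and Space Complexity.** There are $O(\log(nW))$ scales, so it suffices to consider one.

*Space.* The hubs of a node receive a label in each of its $O^*(K^\eta)$ children. By (7), all labels take $O^*(K^{1+\eta})$ words. By (7) and Proposition 6.2, the busy leaves take $O^*(n^{4\eta}K)$ words.

*Query time.* Each of the $O(1/\eta)$ levels multiplies the number of calls by at most $h^2$. Each call to a leaf estimator takes $O^*(1)$ time. The total is $O^*(1)$.

*Preprocessing time.* Count the frames, label entries, bags, site sets, sites in decision trees, and pieces. There are $O^*(K^{1+4\eta})$ of these objects, and we charge $O^*(n)$ time to each.

A frame requires one evaluation of each arc and the construction of Proposition 4.1. A label entry or a site set requires one Dijkstra run. A bag requires two separator computations. A site in a decision tree pays for one run of **TDD** and for its share of the hitting set and the regions. A piece takes part in $O(\log n)$ rounds of cluster growth, and its table requires $O(1)$ traversals of $H$. The total is $O^*(nK^{1+4\eta})$.

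Running the construction with $\eta/4$ in place of $\eta$ completes the proof of Theorem 3.1. □
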